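# Least entangled resource states for the exact simulation of quantum channels under positive-partial-transpose-preserving operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how little entanglement a shared state can have if one use of a given finite-dimensional quantum channel is to be simulated from it, without error, by an operation that completely preserves positivity of the partial transpose (PPT). First, we prove that the infimum of the logarithmic negativity over all such resource states is the Holevo–Werner quantity of the channel. For point-to-point channels, the infimum of the κ-entanglement is likewise the κ-entanglement of the channel. Second, we express the infimum of the exact PPT-entanglement cost as the limit of an exponentially convergent sequence of semidefinite programs. This limit can be arbitrarily large for channels whose own exact entanglement cost is arbitrarily small. The proofs rest on an operator-norm embedding theorem for the partial transpose. The same theorem shows that a PPT superchannel or comb is a circuit of PPT-preserving channels whenever its Choi operator and the partial transpose of that operator are positive definite. Our resource states and memories are finite-dimensional, but we do not bound their dimensions or claim that the infima are attained.

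## I. Introduction

### A. Background

Teleportation turns a shared state into a quantum channel. Since the work of Bennett *et al.* [1], this has been a standard way to study channels: one finds a *resource state* from which free operations reproduce the channel, and then bounds the capabilities of the channel by the entanglement of that state [2]. When the free operations are the completely-PPT-preserving channels of Rains [3], one speaks of PPT simulation [4].

Wang and Wilde [5] used this method to evaluate exact entanglement costs of channels, and it succeeded for two families. For covariant channels, the Choi state is a resource state. For the basic bosonic Gaussian channels that are not quantum-limited, they relied on a result of Liuzzo-Scorpo *et al.* [6]: some resource state has logarithmic negativity equal to the Holevo–Werner quantity [7] of the channel. Their resource-state argument does not cover the qubit amplitude damping channel.

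Is this a limitation of the method, or only of the known resource states? Every finite-dimensional channel has a resource state, so we can ask for the best one:

*What is the least entanglement of a state from which a given channel can be PPT-simulated exactly?*

Three measures from [5] are relevant here: the logarithmic negativity $E_N$, the κ-entanglement $E_\kappa$, and the exact PPT-entanglement cost $E_{\rm PPT}$. The last two were identified with each other in [5]. Lami, Mele, and Regula [8] later showed that $E_\kappa$ is not additive, so that they differ (see also the erratum [9]), and characterized $E_{\rm PPT}$ of a state by a hierarchy of semidefinite programs. No fixed level of that hierarchy suffices for all states [10], although a dimension-dependent level does [11]. Nothing below uses the additivity claim of [5].

For simulation by local operations and classical communication (LOCC), Fang [12] recently constructed optimal resources for qubit channels. To our knowledge, the question above has not been treated for general channels under PPT-preserving operations.

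### B. Summary of results

All systems in this paper are finite-dimensional. For a state measure $E$, let $E^{\rm res}(\mathcal N)$ be the infimum of $E(\omega)$ over the resource states $\omega$ of $\mathcal N$.

Section II gives definitions and a converse bound. Section III states an embedding theorem for the partial transpose, proved in the Appendix, and uses it to construct the resource states that we need.

In Section IV, we prove that every point-to-point channel satisfies
$$E_N^{\rm res}(\mathcal N)=Q_\Theta(\mathcal N),\qquad E_\kappa^{\rm res}(\mathcal N)=E_\kappa(\mathcal N),$$
where $Q_\Theta$ is the Holevo–Werner quantity. The first identity also holds for bipartite channels. Thus the equality found for Gaussian channels in [6] holds, as an infimum, for all finite-dimensional channels. The second identity gives the κ-entanglement of a channel an exact operational meaning despite its nonadditivity. We also give a computable formula for $E_{\rm PPT}^{\rm res}$.

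In Section V, we show that the bound $E_{\rm PPT}(\mathcal N)\le E_{\rm PPT}(\omega)$ of [5] can be loose by an arbitrary amount for every choice of resource state $\omega$.

In Section VI, we apply the embedding theorem to superchannels. Those considered in [5] consist of PPT-preserving pre- and post-processing. Refs. [13, 14] instead impose a PPT condition on the Choi operator of the whole superchannel, and Gour and Scandolo [14] call the former class *restricted*. We prove that the restricted class contains every superchannel whose Choi operator and its partial transpose are positive definite, and is therefore dense. The same holds for any number of rounds.

## II. Resource states and chains

### A. Resource states

Every system is divided between Alice and Bob, and either share may be trivial. A channel $\mathcal N_{I\to O}$ is *point-to-point* if Alice holds $I$ and Bob holds $O$. A state is a channel with trivial input. Logarithms are to base two.

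We write $X^\Gamma$ for the transpose on all of Bob's shares, in a fixed product basis. The map $\Gamma$ fixes diagonal operators and satisfies $\operatorname{Tr}X^\Gamma Y^\Gamma=\operatorname{Tr}XY$. The Choi operator of $\mathcal N$ is $J^{\mathcal N}=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$, and that of $\Gamma\circ\mathcal N\circ\Gamma$ is $(J^{\mathcal N})^\Gamma$. A channel is completely PPT-preserving, or a *PPT channel* for short, if $(J^{\mathcal N})^\Gamma\ge0$.

Recall that $E_N(\rho)=\log\|\rho^\Gamma\|_1$ and $Q_\Theta(\mathcal N)=\log\|\Gamma\circ\mathcal N\circ\Gamma\|_\diamond$. For a state or a point-to-point channel [5],
$$E_\kappa(\mathcal N)=\log\min\{\|\operatorname{Tr}_OQ\|_\infty:\ Q\ge0,\ -Q^\Gamma\le (J^{\mathcal N})^\Gamma\le Q^\Gamma\}.$$

The exact cost $E_{\rm PPT}(\rho)$ is the least asymptotic rate of ebits from which PPT channels prepare copies of $\rho$ without error. For a point-to-point channel, $E_{\rm PPT}(\mathcal N)$ is the sequential cost of [5], in which each use is delivered by a PPT channel acting on the current input and a shared memory. It is at least the parallel cost.

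**Definition 1 (Resource state [4]).** A state $\omega_R$ is a *resource state* for $\mathcal N_{I\to O}$ if some PPT channel $\mathcal P_{IR\to O}$ satisfies $\mathcal P(X\otimes\omega)=\mathcal N(X)$ for all $X$. We set
$$E^{\rm res}(\mathcal N):=\inf\{E(\omega):\ \omega\text{ is a resource state for }\mathcal N\}.$$

This way of extending a measure follows the general pattern of [15]. For point-to-point channels,
$$Q_\Theta(\mathcal N)\le E_{\rm PPT}(\mathcal N)\le E^{\rm res}_{\rm PPT}(\mathcal N).\tag{1}$$
The first inequality holds because a simulation can prepare copies of any output state and $E_N$ is additive and monotone. The second holds because copies of a resource state can be prepared in advance [5].

### B. Chains

Write $X\succeq_iY$ to mean $X\ge Y$ for even $i$, and $X^\Gamma\ge Y^\Gamma$ for odd $i$. The next definition adapts the hierarchies of [8] to channels. We require every marginal to be proportional to the identity.

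**Definition 2 (Chain).** A *chain* of length $q\ge1$ for $\mathcal N$, with *weights* $s_0,\dots,s_q$, is a sequence of Hermitian operators $S_0=J^{\mathcal N},S_1,\dots,S_q$ such that
$$S_i\succeq_i\pm S_{i-1}\quad(1\le i\le q),\qquad \operatorname{Tr}_OS_i=s_i\mathbb 1_I\quad(0\le i\le q).$$
It is *closed* if also $S_q\succeq_{q+1}0$. Let $\lambda_q(\mathcal N)$ and $\kappa_q(\mathcal N)$ be the least $s_q$ over chains and closed chains, respectively.

In any chain, $S_i\succeq_i0$ and $1=s_0\le\dots\le s_q$. Consequently,
$$\max\{\|S_i\|_\infty,\|S_i^\Gamma\|_\infty\}\le\|S_i\|_2\le s_id_I.\tag{2}$$
A closed chain can be prolonged by repeating its last term. Both minima are semidefinite programs, and they are attained by (2).

For states, $\lambda_q$ and $\kappa_q$ are the quantities $\chi_{q-1}$ and $\kappa_q$ of [8], as one sees by applying $\Gamma$ to the odd terms. We use the following theorem from [8]: for every state $\rho$,
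$$E_{\rm PPT}(\rho)=\inf_q\log\kappa_q(\rho).\tag{3}$$

At the first level,
$$\log\lambda_1(\mathcal N)=Q_\Theta(\mathcal N),\qquad \log\kappa_1(\mathcal N)=E_\kappa(\mathcal N),\tag{4}$$
where the second identity is for states and point-to-point channels. Indeed, a Hermiticity-preserving map with Choi operator $J$ has diamond norm $\min\{\|\operatorname{Tr}_OQ\|_\infty:Q\ge\pm J\}$, by symmetrizing the program in [16]. In this program, and in that for $E_\kappa$, we can add $(s\mathbb 1-\operatorname{Tr}_OQ)\otimes\mathbb 1/d_O$ to a feasible $Q$ of value $s$. This preserves feasibility and makes the marginal equal to $s\mathbb 1$.

**Proposition 1 (Converse).** *If $\omega$ is a resource state for $\mathcal N$, then every chain for $\omega$ yields a chain for $\mathcal N$ with the same weights. Closed chains yield closed chains.*

**Proof.** Let $L(W)$ be the Choi operator of $X\mapsto\mathcal P(X\otimes W)$. Since $\mathcal P$ and $\Gamma\circ\mathcal P\circ\Gamma$ are completely positive, the linear map $L$ preserves both $\succeq_0$ and $\succeq_1$. Moreover, $L(\omega)=J^{\mathcal N}$ and $\operatorname{Tr}_OL(W)=(\operatorname{Tr}W)\mathbb 1$. Apply $L$ to each term of the chain. ∎

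## III. Ladder states

### A. An embedding theorem for the partial transpose

The partial transpose preserves the identity and the Hilbert–Schmidt inner product. The next theorem says that any correspondence with these two properties can be imitated by a partial transpose on a large enough system.

**Theorem 2 (Embedding).** *Let $\tau$ be the normalized trace on the matrix algebra $M_n$, and let $\tau'$ be a faithful tracial state on a finite-dimensional C\*-algebra $\mathfrak B$. Suppose that Hermitian elements $a_1,\dots,a_k\in M_n$ and $b_1,\dots,b_k\in\mathfrak B$ satisfy*
$$\tau(a_\alpha)=\tau'(b_\alpha),\qquad\tau(a_\alpha a_\beta)=\tau'(b_\alpha b_\beta)\qquad\text{for all }\alpha,\beta.$$
*For every $\delta>0$, there are a bipartite system $R$, a nonzero projector $\Pi$ diagonal in its product basis, a \*-homomorphism $\varphi:M_n\to\mathcal L(R)$, and a completely positive map $\Psi:\mathfrak B\to\mathcal L(R)$, such that $\varphi(\mathbb 1)=\Psi(\mathbb 1)=\Pi$ and*
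$$-\delta\Pi\le\varphi(a_\alpha)^\Gamma-\Psi(b_\alpha)\le\delta\Pi\qquad\text{for all }\alpha.$$

The proof is in the Appendix. Note that $\operatorname{Tr}\varphi(a)=\tau(a)\operatorname{Tr}\Pi$, by uniqueness of the trace on $M_n$.

Transposes and partial transposes of random matrices have been studied through their limiting distributions [17, 18]. Here both tuples are prescribed, the error is small in operator norm, and $\varphi$ is an exact homomorphism. The last two features are what make zero-error simulation possible.

### B. Construction of the states

Fix rational numbers $1=t_0<t_1<\dots<t_q$, and set $h=\sum_jt_j^2$. For each parity $p\in\{0,1\}$, group the indices $0,\dots,q$ into pairs $(i-1,i)$ with $i\equiv p\pmod 2$. The index $0$ is unpaired when $p=0$, and the index $q$ is unpaired when $p\equiv q+1$.

Define a probability space $\Omega_p$, and functions $y_0,\dots,y_q$ on it, as follows. All values not listed are zero.

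| Point | Probability | Values |
|---|---|---|
| $(i,\pm)$, for each pair $(i-1,i)$ | $(t_i\pm t_{i-1})^2/(2h)$ | $y_i=h/(t_i\pm t_{i-1})$, $\ y_{i-1}=\pm y_i$ |
| $[j]$, for each unpaired $j$ | $t_j^2/h$ | $y_j=h/t_j$ |

On both spaces, direct calculation gives
$$\mathbb E\,y_j=t_j,\qquad\mathbb E\,y_iy_j=h\,\delta_{ij},\qquad\sum_jt_jy_j=h.$$
The probabilities are rational, so the functions on $\Omega_0$ can be represented by diagonal matrices in some $M_n$, with $\tau$ as the expectation. Apply Theorem 2 with $\mathfrak B$ the algebra of functions on $\Omega_1$, and put $Y_j=\varphi(y_j)$. Then
$$\operatorname{Tr}Y_j=t_j\operatorname{Tr}\Pi,\qquad\operatorname{Tr}Y_iY_j=h\,\delta_{ij}\operatorname{Tr}\Pi,\qquad\sum_jt_jY_j=h\Pi.\tag{5}$$

Let $P_e$ be the image of the indicator function of a point $e$, under $\varphi$ if $e\in\Omega_0$ and under $\Psi$ if $e\in\Omega_1$. Then $P_e\ge0$ and $\sum_{e\in\Omega_p}P_e=\Pi$, and
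$$Y_j=\sum_{e\in\Omega_0}y_j(e)P_e,\qquad Y_j^\Gamma=\sum_{e\in\Omega_1}y_j(e)P_e+\Delta_j,\qquad-\delta\Pi\le\Delta_j\le\delta\Pi.\tag{6}$$
Together with the table, this gives
$$Y_0\ge0,\qquad Y_i\pm Y_{i-1}\succeq_i-2\delta\Pi,\qquad Y_q\succeq_{q+1}-\delta\Pi.\tag{7}$$

**Definition 3 (Ladder state).** We call $\omega=Y_0/\operatorname{Tr}\Pi$ a *ladder state* with parameters $(t,\delta)$.

By (5) and (7), the operators $(Y_i+2i\delta\Pi)/\operatorname{Tr}\Pi$ form a closed chain for $\omega$ with weights
$$t_i+2i\delta\qquad(0\le i\le q).\tag{8}$$
States that require long chains were constructed by other means in [10]. Ladder states can be given any increasing rational parameters, and the $Y_j$ also define a measurement, which we use next.

## IV. Least entanglement of a resource state

### A. Exact simulation from a ladder state

**Proposition 3 (Achievability).** *Fix systems $I$ and $O$, real numbers $1=s_0\le\dots\le s_q$, and $\varepsilon>0$. There is a state $\omega$ that has a closed chain with weights at most $s_i+\varepsilon$, and that is a resource state for every channel $\mathcal N_{I\to O}$ having a closed chain with weights $s_0,\dots,s_q$.*

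**Proof.** As in [5, 19], the simulator measures the resource and applies a channel that depends on the outcome. The measurement $\{P_e\}_{e\in\Omega_0}$ replaces the test for a maximally entangled state used there.

Choose rational numbers $t_i$, with $t_0=1$, and $\theta>0$ such that
$$(t_i-s_i)-(t_{i-1}-s_{i-1})\ge\theta,\qquad t_q-s_q\le\varepsilon/2.$$
Let $\omega$ be a ladder state with parameters $(t,\delta)$. By (8), it has the required chain if $2q\delta\le\varepsilon/2$.

Given a closed chain $(S_i)$ for $\mathcal N$, put $\tilde S_i=S_i+(t_i-s_i)\mathbb 1/d_O$. This is a closed chain with weights $t_i$. For each point $e$, define
$$C_e=\frac1h\sum_jy_j(e)\tilde S_j,\qquad\text{so that}\qquad C_{(i,\pm)}=\frac{\tilde S_i\pm\tilde S_{i-1}}{t_i\pm t_{i-1}},\qquad C_{[j]}=\frac{\tilde S_j}{t_j}.$$
The chain conditions imply
$$C_e\ge0\quad(e\in\Omega_0),\qquad C_e^\Gamma\ge\frac{\theta}{2t_qd_O}\mathbb 1\quad(e\in\Omega_1).\tag{9}$$

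Let $\mathcal P_{IR\to O}$ be the map with Choi operator
$$J^{\mathcal P}=\frac1h\sum_j\tilde S_j\otimes Y_j^{\mathsf T}+\frac{\mathbb 1_{IO}}{d_O}\otimes(\mathbb 1-\Pi),$$
where $\mathsf T$ is the full transpose on $R$. It is trace preserving by the last identity in (5). By (6), the first term equals $\sum_{e\in\Omega_0}C_e\otimes P_e^{\mathsf T}\ge0$, so $\mathcal P$ is a channel.

The second term is invariant under $\Gamma$. By (2), (6), and (9), the partial transpose of the first term is
$$\sum_{e\in\Omega_1}C_e^\Gamma\otimes P_e^{\mathsf T}+\frac1h\sum_j\tilde S_j^\Gamma\otimes\Delta_j^{\mathsf T}\ \ge\ \left(\frac{\theta}{2t_qd_O}-\frac{(q+1)t_qd_I}{h}\,\delta\right)\mathbb 1\otimes\Pi.$$
This is positive semidefinite for all $\delta$ below a threshold that does not depend on $\mathcal N$. For such $\delta$, the channel $\mathcal P$ is PPT.

Finally, $\omega$ is supported on $\Pi$. By the orthogonality in (5), the Choi operator of $X\mapsto\mathcal P(X\otimes\omega)$ is
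$$\frac1h\sum_j\operatorname{Tr}[Y_j\omega]\,\tilde S_j=\tilde S_0=J^{\mathcal N}.\qquad∎$$

### B. Logarithmic negativity and κ-entanglement

**Theorem 4 (Operational meaning).** *Every finite-dimensional channel satisfies*
$$E_N^{\rm res}(\mathcal N)=Q_\Theta(\mathcal N),\qquad E_\kappa^{\rm res}(\mathcal N)=\log\kappa_1(\mathcal N).$$
*In particular, $E_\kappa^{\rm res}(\mathcal N)=E_\kappa(\mathcal N)$ if $\mathcal N$ is point-to-point.*

**Proof.** Both lower bounds follow from Proposition 1 and (4).

For the upper bound on $E_\kappa^{\rm res}$, apply Proposition 3 to an optimal closed chain of length one. The resulting state satisfies $\kappa_1(\omega)\le\kappa_1(\mathcal N)+\varepsilon$.

For $E_N^{\rm res}$, take a chain $(S_0,S_1)$ with $s_1=\lambda_1(\mathcal N)$, and append $S_2=s_1d_I\mathbb 1$. By (2), this is a closed chain. Proposition 3 then gives a resource state with $\|\omega^\Gamma\|_1=\lambda_1(\omega)\le s_1+\varepsilon$. Let $\varepsilon\to0$. ∎

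**Remark 1.** The weight $s_1$ can be raised by adding a multiple of the identity to $S_1$. Hence, for fixed $I$, $O$, $c\ge0$, and $\varepsilon>0$, a *single* state with $E_N\le c+\varepsilon$ is a resource state for all channels with $Q_\Theta\le c$. Likewise, a single state with $E_\kappa\le c+\varepsilon$ serves all channels with $\log\kappa_1\le c$. Only the PPT channel $\mathcal P$ depends on $\mathcal N$. This holds even when $c$ is far below one ebit.

### C. Exact entanglement cost

**Theorem 5 (Least cost of a resource state).** *For a finite-dimensional channel $\mathcal N$, let $\kappa_\infty=\inf_q\kappa_q(\mathcal N)$. Then $E_{\rm PPT}^{\rm res}(\mathcal N)=\log\kappa_\infty$, and for every $q\ge2$,*
$$\left[1-\left(1-\frac1{d_Id_O}\right)^{q-1}\right]\kappa_\infty\le\lambda_q(\mathcal N)\le\kappa_\infty.$$

**Proof.** The formula follows from (3) and Propositions 1 and 3. Prolonging or truncating a closed chain gives $\lambda_q\le\kappa_\infty$.

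For the remaining inequality, we follow the convergence argument of [8]. Consider any chain of length $q$, and let $2\le i\le q$. The operator $S_i-S_{i-1}\succeq_i0$ has trace $d_I(s_i-s_{i-1})$, and therefore
$$S':=S_{i-1}+d_I(s_i-s_{i-1})\mathbb 1\succeq_iS_i\succeq_i0.$$
Thus $(S_0,\dots,S_{i-2},S')$ is a closed chain, and $\kappa_\infty\le s_{i-1}+d_Id_O(s_i-s_{i-1})$. Equivalently,
$$\kappa_\infty-s_i\le\left(1-\frac1{d_Id_O}\right)(\kappa_\infty-s_{i-1}).$$
Iterating over $i=2,\dots,q$ completes the proof. ∎

### D. Qubit channels

For point-to-point channels, (1), (3), and Theorem 4 give
$$Q_\Theta(\mathcal N)\le E_{\rm PPT}(\mathcal N)\le E_{\rm PPT}^{\rm res}(\mathcal N)\le E_\kappa(\mathcal N).\tag{10}$$
If the input and output are qubits, the two ends coincide. This was observed in [5] as a consequence of [20], by an argument that does not involve additivity. The resource-state bound is therefore tight for every such channel, including amplitude damping.

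## V. Cheap channels with only expensive resource states

We now show that the middle inequality in (10) can be arbitrarily loose. The idea is that a ladder state forces the weights of any chain to grow at specified positions. A common resource state for several ladder states must then pay for each of them separately.

**Proposition 6 (Forced growth).** *Let $\omega$ be a ladder state with parameters $(t,\delta)$. Let $U_0,\dots,U_q$ be a chain for $\omega$ with weights $w_i\le K$. Suppose that $k\ge0$ and $r\ge1$ are integers with $k+2r\le q$, and that $t_j-t_{j-1}=\gamma$ for $k<j\le k+2r$. Then*
$$w_{k+1}-w_k\ge\gamma\left(1-\frac K{2r}\right)-O(\delta),$$
*where the implied constant depends only on $t$ and $K$.*

**Proof.** Write $\gtrsim$ and $\lesssim$ for inequalities that hold up to such an $O(\delta)$ term. All congruences are modulo two. Put $x_j(U)=\operatorname{Tr}[Y_jU]/h$.

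Suppose that $U\succeq_p0$ and $\operatorname{Tr}U\le2K$. By (7), $x_j(U)\gtrsim0$ for each index $j$ that is unpaired for the parity $p$, and
$$x_j(U)\gtrsim|x_{j-1}(U)|\qquad(1\le j\le q,\ j\equiv p).\tag{11}$$
Since $\Pi$ is diagonal, (5) gives $\operatorname{Tr}U\ge\operatorname{Tr}\Pi U=\sum_jt_jx_j(U)$. Each pair and each unpaired index contributes $\gtrsim0$ to this sum. So for any set $F$ of indices as in (11),
$$\operatorname{Tr}U\gtrsim\sum_{j\in F}\big[t_jx_j(U)+t_{j-1}x_{j-1}(U)\big]\gtrsim\sum_{j\in F}(t_j-t_{j-1})\,x_j(U).\tag{12}$$

Applying (11) to $U_i+U_{i-1}$ and to $U_i-U_{i-1}$, and adding the results, gives
$$x_j(U_i)\gtrsim x_{j-1}(U_{i-1})\qquad(j\equiv i).\tag{13}$$
Abbreviate $x_j=x_j(U_k)$. Since $x_0(U_0)=1$, repeated use of (13) yields $x_k\gtrsim1$.

Next, apply (12) to $U_k$ with $F=\{k+2,k+4,\dots,k+2r\}$. This gives $\sum_{j=k+1}^{k+2r}t_jx_j\lesssim K$. As $t_j\ge1$, there is an index $l$ with $k<l\le k+2r$ and $x_l\lesssim K/(2r)$.

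Let $V=U_{k+1}-U_k\succeq_{k+1}0$, and consider $k<j\le l$. If $j\equiv k$, then $x_{j-1}-x_j\lesssim0$ by (11). If $j\equiv k+1$, then $x_{j-1}-x_j\lesssim x_j(V)$ by (13). Summing over $j$ and applying (12) to $V$, we find
$$1-\frac K{2r}\lesssim x_k-x_l\lesssim\sum_{\substack{k<j\le l\\ j\equiv k+1}}x_j(V)\lesssim\frac{\operatorname{Tr}V}\gamma=\frac{w_{k+1}-w_k}{\gamma}.\qquad∎$$

**Theorem 7 (Unbounded gap).** *For every rational $a>0$, integer $m\ge1$, and $\varepsilon>0$, there is a finite-dimensional point-to-point channel with*
$$E_{\rm PPT}(\mathcal N)\le\log(1+a)+\varepsilon,\qquad E_{\rm PPT}^{\rm res}(\mathcal N)\ge\log(1+ma)-\varepsilon.$$
*In particular, $E_{\rm PPT}(\mathcal N)$ can be arbitrarily small while $E_{\rm PPT}^{\rm res}(\mathcal N)$ is arbitrarily large.*

**Proof.** Put $K=1+ma$. Take integers $r,L$ with $K<2r<L$, a rational $\eta>0$, and $q=mL$. For $1\le\nu\le m$, let $\rho_\nu$ be a ladder state with error parameter $\delta$ and
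$$t_j-t_{j-1}=\begin{cases}a/L&\text{if }(\nu-1)L<j\le\nu L,\\ \eta&\text{otherwise.}\end{cases}$$
By (3) and (8),
$$E_{\rm PPT}(\rho_\nu)\le c:=\log(1+a+q\eta+2q\delta).$$

Regard all the $\rho_\nu$ as states on $A'B'=\mathbb C^d\otimes\mathbb C^d$. The channel $\mathcal N$ has input $\mathbb C^m\otimes\mathbb C^d$. It measures the first register to obtain $\nu$ and prepares $\rho_\nu$. It then performs a Bell measurement on the second register and $A'$, with outcome $g$. Bob receives $\nu$, $g$, and $B'$.

*Cost of the channel.* Fix $c'>c$. For a large block length $b$, each $\rho_\nu^{\otimes b}$ can be prepared exactly from a maximally entangled state of at most $bc'$ ebits. To simulate $n$ uses, start with $\lfloor n/b\rfloor+m$ such states.

In each round, Alice measures and announces $\nu$. If no copy of $\rho_\nu$ is in stock, the parties prepare $b$ copies. They then consume one copy to implement $\mathcal N$. Each round is a PPT channel, and the initial supply suffices for every sequence of outcomes. Letting $n\to\infty$ and then $c'\to c$ gives $E_{\rm PPT}(\mathcal N)\le c$.

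*Cost of a resource state.* Suppose that Alice inputs $|\nu\rangle$ and half of a maximally entangled state. The parties obtain $\rho_\nu$ up to a unitary on Alice's side, which she undoes when Bob announces $g$. Thus any resource state $\omega$ for $\mathcal N$ is a resource state for every $\rho_\nu$.

Consider a closed chain for $\omega$ with final weight $w\le K$, and prolong or truncate it to length $q$. By Proposition 1, each $\rho_\nu$ has a chain with these same weights. Apply Proposition 6 to $\rho_\nu$ for $(\nu-1)L\le k<\nu L-2r$. These ranges of $k$ are disjoint, and so
$$w\ge1+ma\left(1-\frac{2r}L\right)\left(1-\frac K{2r}\right)-O(\delta).$$
This bound also holds if $w>K$. By (3), it is a lower bound on $2^{E_{\rm PPT}(\omega)}$. The theorem follows by choosing $r$ large, then $L$ large, then $\eta$ small, and finally $\delta$ small. ∎

## VI. PPT superchannels and sequential protocols

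The usual realization of a superchannel has a memory that is not divided between Alice and Bob. The superchannel and its partial transpose each have such a realization, and the two memories are related by a linear map $T$. We first show that $T$ can be replaced by a true partial transpose, with an arbitrarily small disturbance of the memory.

### A. Encoding an undivided memory

**Proposition 8 (Memory encoding).** *Let $T$ be an invertible, Hermiticity-preserving, trace-preserving linear map on the operators of a finite-dimensional space $H$. Suppose that $T(\sigma)>0$ for some state $\sigma>0$. For every $\varepsilon>0$, there are a bipartite system $R$ and channels $\mathcal E_{H\to R}$ and $\mathcal D_{R\to H}$ such that $\Gamma\circ\mathcal E\circ T^{-1}$ and $T\circ\mathcal D\circ\Gamma$ are channels and $\|\mathcal D\circ\mathcal E-\mathrm{id}\|_\diamond\le\varepsilon$.*

**Proof.** The cones $\{F\ge0:(T^\dagger)^{-1}(F)\ge0\}$ and $\{\gamma\ge0:T(\gamma)\ge0\}$ contain $\mathbb 1$ and $\sigma$, respectively, in their interiors. We can therefore choose finite families $\{F_k\}$ and $\{\gamma_j\}$ in them such that each of the families
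$$x\mapsto(\operatorname{Tr}F_kx)^2,\qquad y\mapsto(\operatorname{Tr}\gamma_jy)^2$$
spans all real quadratic forms on the Hermitian operators. Normalize the $\gamma_j$ to be states. By shrinking the $F_k$ and adding one more element, arrange that $\sum_kF_k=\mathbb 1$.

Let $\mathfrak B$ be the direct sum of $\mathcal L(H)$, one copy of $\mathbb C$ for each $k$, and one for each $j$. For $p=0,1$, consider the trace
$$\tau_p(x\oplus u\oplus v)=\operatorname{Tr}x+\sum_kr_k^{(p)}u_k+\sum_jw_j^{(p)}v_j,$$
with positive weights to be chosen. Fix $\eta\in(0,1)$, put $T_0=\mathrm{id}$ and $T_1=T$, and define
$$f_p(x)=(1-\eta)T_p(x)\oplus\big(\eta\operatorname{Tr}[F_kx]/r_k^{(p)}\big)_k\oplus0,$$
$$g_p(y)=(T_p^\dagger)^{-1}(y)\oplus\big(\operatorname{Tr}[\sigma y]\big)_k\oplus\big(\operatorname{Tr}[\gamma_jy]\big)_j.$$
For both values of $p$ and any weights,
$$\tau_p\big(f_p(x)g_p(y)\big)=(1-\eta)\operatorname{Tr}[xy]+\eta\operatorname{Tr}[x]\operatorname{Tr}[\sigma y].\tag{14}$$

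By the spanning property, suitable values of the differences $1/r_k^{(0)}-1/r_k^{(1)}$ make $\tau_p(f_p(x)^2)$ independent of $p$ for all Hermitian $x$. Once the $r_k^{(p)}$ are fixed, suitable differences $w_j^{(0)}-w_j^{(1)}$ do the same for $\tau_p(g_p(y)^2)$. Only differences are prescribed, so all weights can be chosen positive, and those with $p=0$ rational.

Since $g_p(\mathbb 1)$ is the unit of $\mathfrak B$, the two traces have the same total mass $Z$, and the first moments also agree. By rationality, $(\mathfrak B,\tau_0/Z)$ embeds unitally in some $(M_n,\tau)$. Apply Theorem 2 to the elements $f_p(x)$ and $g_p(y)$, with $x$ and $y$ ranging over a Hermitian basis. Set
$$\mathcal E_0(x)=\frac{Z\,\varphi(f_0(x))}{\operatorname{Tr}\Pi},\qquad\mathcal D_0^\dagger(y)=\varphi(g_0(y))+\operatorname{Tr}[\sigma y]\,(\mathbb 1-\Pi).$$
Both $\mathcal E_0$ and $\mathcal D_0$ are channels. By (14), $\mathcal D_0\circ\mathcal E_0=(1-\eta)\,\mathrm{id}+\eta\,\sigma\operatorname{Tr}$.

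The maps $f_1\circ T^{-1}$, $g_1\circ T^\dagger$, and $\Psi$ are completely positive. Hence the Choi operators of $\Gamma\circ\mathcal E_0\circ T^{-1}$ and $T\circ\mathcal D_0\circ\Gamma$ are bounded below by $-C\delta\,\mathbb 1\otimes\Pi/\operatorname{Tr}\Pi$ and $-C\delta\,\mathbb 1$, respectively. The constant $C$ does not depend on $\delta$ or $R$.

Finally, put
$$\mathcal E=(1-\eta)\mathcal E_0+\eta\,\frac{\Pi}{\operatorname{Tr}\Pi}\operatorname{Tr},\qquad\mathcal D=(1-\eta)\mathcal D_0+\eta\,\sigma\operatorname{Tr}.$$
The added terms contribute $\eta\,\mathbb 1\otimes\Pi/\operatorname{Tr}\Pi$ and $\eta\,\mathbb 1\otimes T(\sigma)$ to the two Choi operators, which are therefore positive semidefinite for small $\delta$. Also, $\mathcal D\circ\mathcal E$ is a mixture of channels in which the identity has weight $(1-\eta)^3$. Its diamond distance from the identity is thus at most $6\eta$. ∎

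### B. Realization by PPT channels

An $n$-round *comb* [21] is an operator $J=J_n\ge0$ on $I_1O_1\cdots I_nO_n$ such that
$$\operatorname{Tr}_{O_k}J_k=J_{k-1}\otimes\mathbb 1_{I_k}\quad(1\le k\le n),\qquad J_0=1,$$
for some operators $J_k$. Superchannels are the case $n=2$. A comb is *PPT* if $J^\Gamma\ge0$. We call it *realizable* if it is the Choi operator of a serial composition of PPT channels $R_{k-1}I_k\to O_kR_k$, with finite-dimensional bipartite memories and with $R_0$ and $R_n$ trivial. Realizable combs are PPT.

**Theorem 9 (Realization).** *Every finite-dimensional comb with $J>0$ and $J^\Gamma>0$ is realizable. Consequently, the realizable combs are dense in the PPT combs.*

**Proof.** Let $J$ satisfy the hypotheses. Let $H_k$ be a copy of $I_1O_1\cdots I_kO_k$, and regard $K_k=J_k^{\mathsf T}$ as an operator on $H_k$. Both $K_k$ and $K_k^\Gamma$ are positive definite. Write $\mathcal A_K(X)=K^{1/2}XK^{1/2}$.

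Let $\mathcal U_k:H_{k-1}I_k\to O_kH_k$ move $I_k$ into the memory and append the unnormalized maximally entangled operator between $O_k$ and its copy. This completely positive map commutes with $\Gamma$. Define
$$\mathcal P_k=\mathcal A_{K_k}\circ\mathcal U_k\circ\mathcal A_{K_{k-1}}^{-1},\qquad\mathcal P_k'=\mathcal A_{K_k^\Gamma}\circ\mathcal U_k\circ\mathcal A_{K_{k-1}^\Gamma}^{-1},\qquad T_k=\mathcal A_{K_k^\Gamma}\circ\Gamma\circ\mathcal A_{K_k}^{-1}.$$
The comb conditions make $\mathcal P_k$ and $\mathcal P_k'$ channels. The composition of the $\mathcal P_k$ telescopes, and after $H_n$ is discarded it has Choi operator $J$. This is the standard realization [21].

The map $T_k$ is trace preserving, sends $K_k$ to $K_k^\Gamma$, and satisfies
$$(\Gamma_{O_k}\otimes T_k)\circ\mathcal P_k=\mathcal P_k'\circ(T_{k-1}\otimes\Gamma_{I_k}).$$
For $1\le k<n$, take $\mathcal E_k$ and $\mathcal D_k$ from Proposition 8 applied to $T_k$. Let $\mathcal D_0$ be trivial and $\mathcal E_n=\operatorname{Tr}$. Then $\mathcal Q_k=\mathcal E_k\circ\mathcal P_k\circ\mathcal D_{k-1}$ is a PPT channel, because
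$$\Gamma\circ\mathcal Q_k\circ\Gamma=(\Gamma\circ\mathcal E_k\circ T_k^{-1})\circ\mathcal P_k'\circ(T_{k-1}\circ\mathcal D_{k-1}\circ\Gamma).$$
The composition of the $\mathcal Q_k$ is within $(n-1)\varepsilon$, in diamond norm, of the channel with Choi operator $J$.

Every PPT comb is a limit of combs satisfying the hypotheses, by mixing it with the comb proportional to $\mathbb 1$. So the closure of the realizable set is the set of all PPT combs. The realizable set is convex, since the first channel can store a shared random bit that selects a circuit. A convex set and its closure have the same relative interior [22, Theorem 6.3]. Every comb with $J>0$ and $J^\Gamma>0$ lies in that relative interior, and is therefore exactly realizable. ∎

## VII. Concluding remarks

We have determined the least entanglement of a resource state for an arbitrary finite-dimensional channel, with respect to three measures. For point-to-point channels, the infima of the logarithmic negativity and the κ-entanglement equal the corresponding channel measures. For the exact entanglement cost, a protocol with memory can be cheaper, by any amount, than every protocol that consumes one copy of a fixed state per use.

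Several questions remain. Our construction uses very large dimensions, and it would be useful to know how the necessary dimension grows as the infimum is approached, and when the infimum is attained. We do not know whether every PPT comb on the boundary is exactly realizable. Infinite-dimensional channels are not covered by our proofs.

## Appendix: Proof of the embedding theorem

The proof has two steps. We first show that permutations of matrix entries can be implemented by partial transposes. We then choose bases in which the two tuples have nearly the same entries, in different positions.

### 1. Permutations of matrix entries

Let $\pi$ be a permutation of $[M]\times[M]$ that fixes every $(u,u)$ and commutes with $(u,v)\mapsto(v,u)$. For an $M\times M$ matrix $X$, define $X^\pi$ by $(X^\pi)_{\pi(u,v)}=X_{uv}$.

**Proposition 10 (Lifting).** *There are an integer $N$, a bipartite system $R$, and isometries $V_0,V_1:\mathbb C^M\otimes\mathbb C^N\to R$ that send basis vectors to product basis vectors and satisfy*
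$$\big(V_0(X\otimes\mathbb 1)V_0^\dagger\big)^\Gamma=V_1(X^\pi\otimes\mathbb 1)V_1^\dagger\qquad\text{for all }X.$$

As in the theory of grid states [23], we view $\Gamma$ as exchanging the diagonals of rectangles. We keep the labels distinct by passing to a finite cover of a graph, a standard device in combinatorial group theory [24].

**Proof.** Construct a bipartite multigraph $G$ with vertices $(p,\alpha,\beta)$, where $p\in\{0,1\}$ is the side and $\alpha,\beta$ are permutations of $[M]$. For each unordered pair $e=\{u,v\}$, allowing $u=v$, write $\pi(u,v)=(u',v')$. Fix permutations $f_e,g_e$ of $[M]$ with
$$f_e(u')=u,\quad f_e(v')=v,\qquad g_e(u')=v,\quad g_e(v')=u.$$
Join $(0,\alpha,\beta)$ to $(1,\alpha f_e,\beta g_e)$. Say that this edge has *type* $\{u,v\}$ at its first endpoint and type $\{u',v'\}$ at its second. Every vertex has exactly one edge of each type.

If an edge has type $e$ at $(p,\alpha,\beta)$, call $\alpha(e)$ its *A-set* and $\beta(e)$ its *B-set*. Both endpoints give the same two sets.

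Let $\partial$ be the boundary map from $\mathbb F_2$-combinations of edges to $\mathbb F_2$-combinations of vertices. Fix a vertex $w_*$ on side $0$. Let $Z_p$ be the set of all $z$ such that $\partial z=w_*+w(z)$ for some vertex $w(z)$ on side $p$. For each $e$, adding to $z$ the edge of type $e$ at $w(z)$ is a bijection $Z_0\to Z_1$. Put $N=|Z_0|=|Z_1|$.

For $u\in[M]$ and $w(z)=(p,\alpha,\beta)$, define the labels
$$\mathsf a(u,z)=\big(\alpha(u),\ z\text{ restricted to the edges whose A-set omits }\alpha(u)\big),$$
$$\mathsf b(u,z)=\big(\beta(u),\ z\text{ restricted to the edges whose B-set omits }\beta(u)\big).$$
These labels index the bases of Alice and Bob. For $z\in Z_p$, set $V_p|u,z\rangle=|\mathsf a(u,z)\rangle|\mathsf b(u,z)\rangle$.

Let $z\in Z_0$, and let $z'$ be obtained from $z$ by adding the edge of type $\{u,v\}$ at $w(z)$. This edge is excluded from the restrictions in all of the following labels, so
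$$\mathsf a(u,z)=\mathsf a(u',z'),\quad\mathsf a(v,z)=\mathsf a(v',z'),\quad\mathsf b(u,z)=\mathsf b(v',z'),\quad\mathsf b(v,z)=\mathsf b(u',z').$$
Therefore $\big(V_0|u,z\rangle\langle v,z|V_0^\dagger\big)^\Gamma=V_1|u',z'\rangle\langle v',z'|V_1^\dagger$. Summing over $z$ proves the identity for $X=|u\rangle\langle v|$, and hence for all $X$.

It remains to prove that the pair of labels is injective on $[M]\times Z_p$. Suppose that $(u,z)$ and $(\tilde u,\tilde z)$ have the same labels, with first components $i$ and $j$. Then $y=z+\tilde z$ is supported on the subgraph $G_{ij}$ of edges whose A-set contains $i$ and whose B-set contains $j$. Also, $\partial y=w(z)+w(\tilde z)$.

Call a vertex *central* if its permutations satisfy $\alpha^{-1}(i)=\beta^{-1}(j)$. Both $w(z)$ and $w(\tilde z)$ are central. A noncentral vertex has only one edge in $G_{ij}$, that of type $\{\alpha^{-1}(i),\beta^{-1}(j)\}$. This edge cannot belong to $y$, because $\partial y$ vanishes at that vertex.

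By the choice of $f_e$ and $g_e$, an edge of $G_{ij}$ whose type has two distinct elements has a noncentral endpoint. Thus $y$ contains only edges of singleton type. Each vertex has at most one such edge in $G_{ij}$, so $y$ is a matching. A nonempty matching has boundary on both sides of $G$, whereas $\partial y$ is supported on side $p$. Hence $z=\tilde z$, and then $u=\tilde u$. ∎

### 2. Matching the entries

**Proof of Theorem 2.** By faithfulness and the equality of moments, the lists $(\mathbb 1,a_1,\dots,a_k)$ and $(\mathbb 1,b_1,\dots,b_k)$ satisfy the same linear relations. Applying the Gram–Schmidt process to both lists and decreasing $\delta$, we may assume that
$$\tau(a_\alpha)=\tau'(b_\alpha)=0,\qquad\tau(a_\alpha a_\beta)=\tau'(b_\alpha b_\beta)=\delta_{\alpha\beta}.$$
Implied constants below depend only on these data.

Let $D$ be a large common multiple of $n$ and the block sizes of $\mathfrak B$. Represent both algebras unitally on $\mathbb C^D$. Choose the multiplicities for $\mathfrak B$ so that the normalized trace differs from $\tau'$ by $O(1/D)$. Put $r=D^{-1/3}$.

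*The law of one entry.* For unit vectors $u,v\in\mathbb C^D$, define
$$z(u,v)=\big(\langle u|a_\alpha|v\rangle\big)_\alpha\in\mathbb C^k,\qquad C(u)_{\alpha\beta}=\langle u|a_\alpha(\mathbb 1-|u\rangle\langle u|)a_\beta|u\rangle.$$
Define $z'$ and $C'$ in the same way from the $b_\alpha$. Call $u$ *typical* if $|z'(u,u)|$, $\|C(u)-\mathbb 1\|$, and $\|C'(u)-\mathbb 1\|$ are all at most $r$.

By Lévy's lemma [25], a function on the unit sphere with bounded Lipschitz constant deviates from its mean by order $r$ with probability $e^{-\Omega(Dr^2)}$. A uniformly random $u$ is therefore typical, and satisfies $|z(u,u)|\le r$, except with probability $e^{-\Omega(D^{1/3})}$. By polarization, the same bound applies to the event $|z(u,v)|>r$ for a random orthonormal pair. The real-analytic functions $\det C$ and $\det C'$ are nonzero at typical vectors, and hence almost everywhere.

Let $W(u)$ be the matrix with columns $(\mathbb 1-|u\rangle\langle u|)a_\alpha u$. Then $W^\dagger W=C(u)$, and $z(u,v)=W^\dagger v$ for $v\perp u$. Thus $WC(u)^{-1/2}$ is an isometry into $u^\perp$.

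For a random orthonormal pair, it follows that $C(u)^{-1/2}z(u,v)$ is independent of $u$. It is distributed as the first $k$ coordinates of a uniform unit vector in $\mathbb C^{D-1}$. The same holds for the primed quantities. Consequently, if $u_0$ is an independent uniform unit vector, then
$$z(u,v)\qquad\text{and}\qquad C(u_0)^{1/2}C'(u)^{-1/2}z'(u,v)\tag{A1}$$
have exactly the same law, which we call $\mu$.

*Source and target blocks.* A *source block* is a Haar-random orthonormal basis $u_1,\dots,u_D$. Its *entries* are the vectors $z(u_j,u_l)$ with $j<l$. It is *good* if $|z(u_j,u_l)|\le r$ for all $j\le l$. For large $D$, it is bad with probability at most $D^{-8}$.

Partition the ball of radius $r$ in $\mathbb C^k$ into finitely many Borel cells of diameter at most $r/D$, and let its complement be one more cell. Let $\mu_0(c)$ be the probability that a source block is good and that a specified entry lies in the cell $c$. By symmetry, this does not depend on the entry specified.

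Call $c$ *rich* if $\mu_0(c)\ge(1-D^{-4})\mu(c)>0$. The nonnegative differences $\mu(c)-\mu_0(c)$ sum to at most $D^{-8}$. So the cells that are not rich have total $\mu$-measure at most $D^{-4}$.

A *target block* is a Haar-random basis $u_1,\dots,u_D$ together with an independent uniform unit vector $u_0$. Its entries are
$$\tilde z_{jl}=C(u_0)^{1/2}C'(u_j)^{-1/2}z'(u_j,u_l)\qquad(j<l).$$
It is *good* if $u_0,\dots,u_D$ are typical and all its entries lie in rich cells. By (A1) and a union bound, it is bad with probability at most $D^{-2}$ for large $D$.

Fix $D$. Sample $K$ source blocks and $\lfloor(1-2D^{-4})K\rfloor$ target blocks independently, and keep the good ones. Let their numbers be $K_0$ and $K_1$. By the law of large numbers, for large $K$ there is an outcome with the following two properties:

- Each cell contains at least as many entries of good source blocks as entries of good target blocks.
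- $K_1\ge(1-2D^{-2})K\ge2$.

In particular, $(1-2D^{-2})K_0\le K_1\le K_0$. Assign to each target entry a distinct source entry in the same cell. The number of source entries left over is
$$(K_0-K_1)\binom D2\le K_0.$$

*The permutation.* Let $M=K_0D$. Define $\varphi_0(a)$ to be the block-diagonal $M\times M$ matrix whose blocks represent $a$ in the good source bases. Define $\Psi_0(b)$ in the same way from the $K_1$ good target bases, with $\tau'(b)\mathbb 1$ in the remaining blocks. Then $\varphi_0$ is a unital \*-homomorphism, and $\Psi_0$ is unital and completely positive.

Define $\pi$ on the strictly upper-triangular positions as follows. Send each assigned source position to its target position. Send the leftover source entries to distinct positions that join the first index of a block to the second index of the cyclically next block. There are $K_0$ such positions, and no two of them share an index.

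All the matrices $\varphi_0(a_\alpha)$ vanish at the remaining upper-triangular positions, so we complete the bijection arbitrarily. Extend $\pi$ by symmetry, fixing the diagonal.

*The error.* The matrix $\varphi_0(a_\alpha)^\pi-\Psi_0(b_\alpha)$ is a sum of four Hermitian matrices:

1. Its diagonal part, which has norm at most $2r$.
2. The leftover entries, which form a direct sum of $2\times2$ matrices of norm at most $r$.
3. The differences between assigned entries and target entries. These form $D\times D$ blocks with entries of modulus at most $r/D$, and so have norm at most $r$.
4. In each target block, the matrix with zero diagonal and upper-triangular entries $(\tilde z_{jl}-z'(u_j,u_l))_\alpha$.

For the last term, put $G_j=C(u_0)^{1/2}C'(u_j)^{-1/2}-\mathbb 1$. By typicality, $\|G_j\|=O(r)$. The entries in question form the strict upper triangle of
$$\sum_\beta\operatorname{diag}_j\big((G_j)_{\alpha\beta}\big)\cdot\big(\langle u_j|b_\beta|u_l\rangle\big)_{jl},$$
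a matrix of norm $O(r)$. By repeated bisection, a strict upper triangle is a sum of $\lceil\log D\rceil$ pieces, each consisting of submatrices with disjoint rows and disjoint columns. Each piece has norm at most that of the whole matrix. We conclude that
$$\|\varphi_0(a_\alpha)^\pi-\Psi_0(b_\alpha)\|_\infty=O(D^{-1/3}\log D),$$
which is at most $\delta$ for large $D$.

Finally, take $V_0$ and $V_1$ from Proposition 10, and set
$$\varphi(a)=V_0(\varphi_0(a)\otimes\mathbb 1)V_0^\dagger,\qquad\Psi(b)=V_1(\Psi_0(b)\otimes\mathbb 1)V_1^\dagger.$$
The projector $\Pi=V_0V_0^\dagger$ is diagonal, and the case $X=\mathbb 1$ of Proposition 10 shows that it equals $V_1V_1^\dagger$. Hence $\varphi(\mathbb 1)=\Psi(\mathbb 1)=\Pi$, and
$$\varphi(a_\alpha)^\Gamma-\Psi(b_\alpha)=V_1\big[(\varphi_0(a_\alpha)^\pi-\Psi_0(b_\alpha))\otimes\mathbb 1\big]V_1^\dagger$$
lies between $-\delta\Pi$ and $\delta\Pi$. ∎
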